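\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{informal}{Theorem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\psum}{\sideset{}{'}\sum}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}

\title{The learning curve of online \textit{k}-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard online $k$-means algorithm keeps each center at the mean of the points it has absorbed. We study how many samples it needs to approach the global optimum when $k$ is large. For any positive $C^2$ density on an interval, we prove that after a change of coordinates the centers follow the heat equation in the time $(\log n)/k^2$. This gives the approximation ratio as an explicit function of the sample size $n$. Seeded with its first $k$ samples, the algorithm does come within a factor $1+\epsilon$ of the optimum. But for every non-uniform density and all small $\epsilon$, it takes $\exp((\tau_\epsilon+o(1))k^2)$ samples, with an explicit $\tau_\epsilon>0$. A constant learning rate takes $O(k^3/\epsilon^2)$. In every fixed dimension, we show that the standard algorithm needs $\exp(k^{\Omega(1)})$ samples on every non-uniform, continuous, positive density on a convex body.
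\end{abstract}

\tableofcontents

\section{Introduction}

The original $k$-means algorithm of \citet{macqueen} reads its data once. The first $k$ points become the centers $W_1,\ldots,W_k$, each with count $N_i=1$. Every later point $X$ is absorbed by its closest center:
\begin{equation}\label{eq:update}
W_i\leftarrow W_i+H_i\cdot(X-W_i),\qquad H_i=\frac1{N_i+1},
\end{equation}
after which $N_i$ is incremented. Following \citet{dms}, we call this the \emph{online Lloyd's} algorithm. Other choices of the learning rates $H_i$ give other \emph{online $k$-means} algorithms.

For data drawn from a density $p$, \citet{dms} study when such algorithms converge to stationary points of the $k$-means cost. They leave rates open, and their results do not cover the rule (\ref{eq:update}) itself. Moreover, stationarity does not say whether a clustering is any good. A user of the algorithm would ask:
\begin{quotation}
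\noindent\emph{After $n$ samples, how far is online $k$-means from the best possible $k$ centers, and how does the answer depend on the learning rates?}
\end{quotation}

\paragraph{A motivating example} Let $p(x)\propto e^{-6x}$ on $[0,1]$, and let $k$ be large. The seeds are spread according to $p$, whereas optimal centers are spread according to $p^{1/3}$. Centers that retain the distribution $p$ cost over $22$ times the optimum, however well they are arranged locally. So the algorithm has to carry a constant fraction of its centers across $\Omega(k)$ cells, using only interactions between neighbors. The time this takes governs the whole learning curve.

\paragraph{Challenges to analysis} Let $P_i$ be the mass of the $i$th Voronoi cell. As \citet{dms} explain, the rule (\ref{eq:update}) imitates Lloyd's method only if $N_i/n$ tracks $P_i$, and moving cells can spoil this. A center with a stale count may also jump far, late in the run. Both problems grow with $k$. Random seeds produce gaps as small as $k^{-2}$ on the line, the first learning rates equal $1/2$, and we must follow the process for $e^{\Theta(k^2)}$ steps. Arguments that let $n\to\infty$ for fixed $k$ give no information in this regime.

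\subsection{Main contributions}

\paragraph{A lower bound in every dimension} After polynomially many samples, no center of online Lloyd's has traveled more than polylogarithmically many multiples of the typical spacing $k^{-1/d}$ (Theorem~\ref{thm:local}). The centers keep the distribution of the seeds for $\exp(k^{\Omega(1)})$ steps. Throughout that time, on \emph{every} non-uniform continuous positive density, the cost exceeds the optimum by a constant factor (Corollary~\ref{cor:lower}).

\paragraph{The exact learning curve on the line} For $d=1$, we find the large-$k$ limit of the unmodified algorithm (Theorem~\ref{thm:heat}). It gives matching upper and lower bounds, including the constant in the exponent. It also shows that the algorithm eventually approaches the global optimum, without any log-concavity assumption.

\begin{informal}[informal]
Let $p$ be a smooth positive density on $[0,1]$. As $k\to\infty$, the approximation ratio of online Lloyd's after $e^{\tau k^2}$ samples converges to
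\[
\int_0^1\big(\partial_\xi u(\tau,\xi)\big)^3\,d\xi,\qquad\text{where}\qquad\partial_\tau u=\tfrac14\,\partial_\xi^2u,
\]
with initial and boundary values that are explicit in terms of $p$.
\end{informal}

The main step is to prove that $N_i/n$ does track $P_i$, in an averaged sense and with explicit dependence on $k$ (Proposition~\ref{prop:clocks}).

\paragraph{An exponential separation between learning rates} On the same densities, online $k$-means with a constant learning rate of order $\epsilon$ reaches the ratio $1+\epsilon$ in $O(k^3/\epsilon^2)$ steps, from any initialization (Theorem~\ref{thm:constant}). The exponential cost is therefore caused by the rule $H_i=1/(N_i+1)$.

\subsection{Related work}

For fixed $k$, \citet{macqueen} proved that the cost of his algorithm converges to that of a stationary configuration. \citet{bb} interpreted the update as a gradient method, and \citet{tm} obtained rates of convergence to local optima on finite datasets. \citet{dms} treat densities and learning rates that depend on the past, including a windowed variant of (\ref{eq:update}). For log-concave densities on the line, the stationary point is unique and global convergence results are known for fixed $k$; see \citet{kieffer} for Lloyd's method and the survey of \citet{cfp} for online updates. These results do not determine how the number of samples must grow with $k$.

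The optimal cost and the optimal distribution of centers as $k\to\infty$ are classical \citep{pd,zador,gl}. Slow convergence for large $k$ is familiar from the computation of centroidal Voronoi tessellations. \citet{dw} study MacQueen's algorithm numerically, and \citet{dej} find local contraction factors $1-\Theta(k^{-2})$ for Lloyd's method on certain one-dimensional densities. Since $n$ online steps resemble $\log n$ Lloyd steps, the latter result suggests our time scale.

The closest limit theorem that we know is due to \citet{cgi}. For densities near the uniform one, they show that the deterministic gradient flow of the one-dimensional cost approaches a nonlinear diffusion. Our process is random, starts from irregular seeds, and has a separate clock for each center. These clocks are what make the limiting equation linear. The use of entropy production to establish local regularity follows the general strategy of \citet{gpv}. A different failure of Lloyd's method, caused by high dimension, is studied by \citet{lederman}.

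\section{Preliminaries}

The following assumption is in force throughout. We allow the seeds to have their own density $q$. The usual algorithm has $q=p$.

\begin{assumption}\label{as:general}
The set $\Omega\subset\mathbb{R}^d$ is compact and convex with nonempty interior. The densities $p$ and $q$ on $\Omega$ are continuous and strictly positive.
\end{assumption}

Constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\Omega,p,q$ unless stated otherwise. We always take $k$ larger than such a constant, and we write
\[
\delta:=\Big(\frac{\log k}{k}\Big)^{1/d}.
\]

\subsection{The \textit{k}-means problem}

For $w\in\Omega^k$, let $\dist(x,w)=\min_i\|x-w_i\|$ and $\rad(w)=\max_{x\in\Omega}\dist(x,w)$. The Voronoi cell of $w_i$ in $\Omega$ is $V_i$. Under $p$, it has mass $P_i$ and mean $M_i$. The cost and its optimum are
\[
f(w):=\frac12\int_\Omega\dist(x,w)^2\,p(x)\,dx,\qquad f_k^*:=\min_wf(w).
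\]
We use two known facts. First, if the centers in $w$ are distinct, then \citep[Section~4]{dms}
\begin{equation}\label{eq:descent}
\nabla_{w_i}f(w)=P_i\,(w_i-M_i),\qquad f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12\|w'-w\|^2.
\end{equation}
Second, Zador's theorem \citep[Theorem~6.2]{gl} gives a constant $\kappa_d>0$, with $\kappa_1=1/24$, such that every compactly supported density satisfies
\begin{equation}\label{eq:zador}
\lim_{k\to\infty}k^{2/d}f_k^*=\kappa_d\Big(\int p^{d/(d+2)}\Big)^{(d+2)/d}.
\end{equation}
The price of spreading the centers according to $q$ will be
\[
\rho_0:=\int p\,q^{-2/d}\Big/\Big(\int p^{d/(d+2)}\Big)^{(d+2)/d}.
\]
By H\"older's inequality, $\rho_0\ge1$, with equality exactly when $q\propto p^{d/(d+2)}$. In particular, if $q=p$, then $\rho_0>1$ unless $p$ is uniform.

\subsection{Online \textit{k}-means algorithms}

Let $X_1,\ldots,X_k\sim q$ and $X_{k+1},X_{k+2},\ldots\sim p$ be independent, and let $\F_n=\sigma(X_1,\ldots,X_n)$. Time counts all points seen, including the seeds.

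\begin{center}
\begin{minipage}{0.88\textwidth}
\hrule\medskip
\textbf{Algorithm} online Lloyd's\\
\textbf{Initialize:} $W_i^{(k)}=X_i$ and $N_i=1$ for $i=1,\ldots,k$\\
\textbf{for} $n=k,k+1,\ldots$\\
\hspace*{1.5em} let $I$ be the index of the center closest to $X_{n+1}$\\
\hspace*{1.5em} set $W_I^{(n+1)}=W_I^{(n)}+H_I\cdot(X_{n+1}-W_I^{(n)})$, where $H_i=1/(N_i+1)$\\
\hspace*{1.5em} increment $N_I$ and leave the other centers in place
\medskip\hrule
\end{minipage}
\end{center}

Here $H_i\le1/2$ is the rate that center $i$ would use if it were chosen. Quantities such as $P_i$ and $H_i$ are evaluated at the current time. Each center uses each of the rates $1/2,1/3,\ldots$ at most once, so
\begin{equation}\label{eq:noise}
\E\sum_{n\ge k}\sum_iP_iH_i^2=\E\sum_{n\ge k}H_I^2\le k.
\end{equation}
The \emph{constant-rate} algorithm is the same procedure with $H_i\equiv h$.

\section{Main Results}

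\subsection{Online Lloyd's in every dimension}

\begin{theorem}[Centers stay near their seeds]\label{thm:local}
For each $n\ge k$, with probability at least $1-2/k$, online Lloyd's satisfies
\[
\max_i\|W_i^{(n)}-X_i\|\le C\min\Big\{\delta\,(\log n)^{d+1},\ \delta^{2/(d+2)}\log n\Big\}.
\]
\end{theorem}

\begin{corollary}[Lower bound]\label{cor:lower}
Let $k\to\infty$ with $\log n=o\big((k/\log k)^{2/(d(d+2))}\big)$. Then the empirical distribution of the centers $W^{(n)}$ converges weakly to $q$ in probability, and for every $\epsilon>0$,
\[
\Pr\big(f(W^{(n)})\ge(\rho_0-\epsilon)f_k^*\big)\to1.
\]
\end{corollary}

\begin{proof}[Proof sketch]
While $\rad(W)\le R$, a center travels at most $R\log n$. So it suffices to show that no large hole opens among the centers. Because the centers are running means, their cost on past data is at most the loss incurred online. This almost bounds the current cost by the average of its past values. A weighted version of the bound applies near each point of $\Omega$ and excludes a hole there. The proof is in Section~\ref{sec:alld}.
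\end{proof}

\subsection{Online Lloyd's on the line}

\begin{assumption}\label{as:line}
We have $\Omega=[0,1]$ and $p\in C^2([0,1])$.
\end{assumption}

Updates preserve the order of the centers, so we label them from left to right. Define
\[
Z:=\int_0^1p^{1/3},\qquad G(x):=\frac1Z\int_0^xp^{1/3},\qquad\xi_i:=\frac{i-1/2}{k}.
\]
The map $G$ is the classical compressor of scalar quantization \citep{pd}. Let $F_q$ be the distribution function of $q$, and expand $u_0:=G\circ F_q^{-1}$ as $u_0(\xi)=\xi+\sum_{j\ge1}c_j\sin(\pi j\xi)$. Since $u_0$ is $C^1$ and fixes $0$ and $1$, we have $\sum_j|c_j|<\infty$. For $\tau\in[0,\infty]$, put
\[
u(\tau,\xi):=\xi+\sum_{j\ge1}c_j\,e^{-\pi^2j^2\tau/4}\sin(\pi j\xi),\qquad\rho(\tau):=\int_0^1\big(\partial_\xi u(\tau,\xi)\big)^3d\xi.
\]
Thus $u$ solves $\partial_\tau u=\frac14\partial_\xi^2u$ with boundary values $0$ and $1$. We have $\rho(\infty)=1$, and a change of variables gives $\rho(0)=\rho_0$.

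\begin{theorem}[Learning curve]\label{thm:heat}
Under Assumption~\ref{as:line}, let $k\to\infty$ with $(\log n)/k^2\to\tau\in[0,\infty]$. Online Lloyd's satisfies, in probability,
\[
\max_i\big|G(W_i^{(n)})-u(\tau,\xi_i)\big|\to0.
\]
If $\tau>0$, then also in probability,
\[
\frac{f(W^{(n)})}{f_k^*}\to\rho(\tau)\qquad\text{and}\qquad\sup_{n'\ge n}\frac{f(W^{(n')})}{f_k^*}\to\rho(\tau).
\]
If $\tau=0$, then $\Pr\big(f(W^{(n)})\ge(\rho_0-\epsilon)f_k^*\big)\to1$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}[Proof sketch]
Put $y_i=G(W_i)$ and $r_i=nP_iH_i$. Up to small errors, the expected increment of $y_i$ is
\[
\frac{r_i}{4n}\,(y_{i+1}-2y_i+y_{i-1}).
\]
This is a discrete heat equation if all $r_i$ equal one. The count $N_i$ pulls $r_i$ toward one, while relative changes in $P_i$ push it away. We charge those changes to the decrease of $-\sum_i\log(W_{i+1}-W_i)$. The increments of this entropy depend only on relative changes of gaps, so the noise costs $O(1)$ per center over the entire run, however irregular the gaps are. The proof is in Section~\ref{sec:line}.
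\end{proof}

\begin{corollary}[Sample complexity]\label{cor:samples}
Under Assumption~\ref{as:line}, let $0<\epsilon<\rho_0-1$. Let $n_\epsilon(k)$ be the least $n$ at which online Lloyd's has $f(W^{(n)})\le(1+\epsilon)f_k^*$ with probability at least $1/2$. Then
\[
n_\epsilon(k)=\exp\big((\tau_\epsilon+o(1))\,k^2\big),
\]
where $\tau_\epsilon\in(0,\infty)$ is the unique solution of $\rho(\tau_\epsilon)=1+\epsilon$. If $j$ is the first index with $c_j\ne0$, then $\tau_\epsilon\sim\frac{2}{\pi^2j^2}\log\frac1\epsilon$ as $\epsilon\to0$.
\end{corollary}

For example, if $q=p$ is strictly monotone, then $u_0(\xi)-\xi$ has constant sign, so $j=1$. The sample size is then roughly $(1/\epsilon)^{2k^2/\pi^2}$, with the same exponent for all such densities.

\subsection{Constant learning rates}

\begin{theorem}[Cubic sample complexity]\label{thm:constant}
Under Assumption~\ref{as:line}, there is $h_0>0$ such that the constant-rate algorithm with $0<h\le h_0$ has the following properties.
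\begin{enumerate}
\item[(a)] From any distinct initial centers in $(0,1)$, and for all $n\ge1$,
\[
\frac1n\sum_{0\le m<n}\E f(W^{(k+m)})\le\Big(1+C\Big(h+\frac1k+\frac{k^3}{hn}\Big)\Big)f_k^*.
\]
\item[(b)] If the seeds are drawn from $q$ and $hn=o(k^3)$, then for every $\epsilon>0$, the probability that $f(W^{(k+n)})\ge(\rho_0-\epsilon)f_k^*$ tends to one.
\end{enumerate}
\end{theorem}

For $k\ge C/\epsilon$, take $h=c\epsilon$ and stop at a uniformly random one of the first $Ck^3/\epsilon^2$ steps. The expected approximation ratio is then at most $1+\epsilon$.

\begin{remark}[What remains open]
For $d\ge2$ we prove only a lower bound. We do not expect its exponent to be sharp, since diffusive scaling suggests $\log n\asymp k^{2/d}$. We also do not analyze the windowed rule of \citet{dms}.
\end{remark}

\section{Analysis of the \textit{k}-means cost}\label{sec:cost}

This section collects deterministic facts under Assumption~\ref{as:line}. For $0<w_1<\cdots<w_k<1$, define the \emph{gaps} $g_i=w_{i+1}-w_i$ for $0<i<k$, together with $g_0=2w_1$ and $g_k=2(1-w_k)$. Then $V_i=[w_i-g_{i-1}/2,\,w_i+g_i/2]$. Its \emph{length} and \emph{imbalance} are
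\[
\ell_i:=\frac{g_{i-1}+g_i}{2},\qquad b_i:=\frac{g_i-g_{i-1}}{g_i+g_{i-1}},
\]
so that $g_i=\ell_i(1+b_i)$ and $g_{i-1}=\ell_i(1-b_i)$. A primed sum runs over $0\le i\le k$ and gives weight $1/2$ to its two end terms. Thus $\sum'g_i=\sum\ell_i=1$.

Let $y_i=G(w_i)$, and let $a_0,\ldots,a_k$ be the gaps of $y$, defined in the same way. Note that $a_i\asymp g_i$. Set
\[
A(y):=k^2\psum_i|a_i|^3.
\]
This formula defines a convex function on $\mathbb{R}^k$. It equals $\int_0^1|\bar y'|^3$, where $\bar y$ is the piecewise linear function through $(0,0)$, the points $(\xi_i,y_i)$, and $(1,1)$. Convexity and $\sum'a_i=1$ give, for all $z\in\mathbb{R}^k$,
\begin{align}
A(y)-A(z)&\le3k^2\sum_i(a_{i-1}^2-a_i^2)(y_i-z_i),\label{eq:convex}\\
A(y)-1&=\frac1k\psum_i(ka_i-1)^2(ka_i+2).\label{eq:excess}
\end{align}

\subsection{Local expansions}

\begin{lemma}\label{lem:taylor}
For all $i$,
\begin{equation}\label{eq:first}
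M_i-w_i=\tfrac12\ell_ib_i+O(\ell_i^2),\qquad a_i-a_{i-1}=O(\ell_i|b_i|+\ell_i^2).
\end{equation}
For $1<i<k$,
\begin{align}
G'(w_i)(M_i-w_i)&=\tfrac14(a_i-a_{i-1})+O(\ell_i^2b_i^2+\ell_i^3),\label{eq:laplace}\\
P_i\,(M_i-w_i)&=\tfrac18Z^3G'(w_i)(a_i^2-a_{i-1}^2)+O(\ell_i^4).\label{eq:force}
\end{align}
For $i\in\{1,k\}$, these hold with errors $O(\ell_i^2)$ and $O(\ell_i^3)$, respectively. Finally,
\begin{equation}\label{eq:cost}
f(w)=\frac{Z^3}{24k^2}A(y)+O\Big(\sum_i\ell_i^4\Big),\qquad f(w)\asymp\sum_i\ell_i^3\asymp\frac{A(y)}{k^2}.
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $p$, $G$ and their derivatives at $w_i$. The midpoint of $V_i$ is $w_i+\ell_ib_i/2$, so Taylor's theorem gives
\[
M_i-w_i=\frac{\ell_ib_i}{2}+\frac{p'}{12p}\,\ell_i^2+O(\ell_i^3).
\]
For $1<i<k$, it also gives
\[
a_i-a_{i-1}=2G'\ell_ib_i+G''\ell_i^2(1+b_i^2)+O(\ell_i^3).
\]
Since $G''/G'=p'/(3p)$, we obtain (\ref{eq:first}) and (\ref{eq:laplace}). Using $Z^3(G')^3=p$,
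\[
\int_0^{g_i/2}x\,p(w_i+x)\,dx=\frac{p\,g_i^2}{8}+\frac{p'g_i^3}{24}+O(g_i^4)=\frac{Z^3G'a_i^2}{8}+O(g_i^4).
\]
Subtracting the corresponding integral to the left of $w_i$ gives (\ref{eq:force}). At the two ends, use instead $a_0=G'(w_1)g_0+O(g_0^2)$ and its analog for $a_k$.

An interior gap contributes $(1+O(g_i))\,p\,g_i^3/24=(1+O(g_i))Z^3a_i^3/24$ to the cost. An end gap contributes half of this expression. Summing gives (\ref{eq:cost}), where the two-sided bounds use $p\asymp1$.
\end{proof}

\subsection{From positions to cost}

For $x\in\mathbb{R}^k$, write $\|x\|_1=\frac1k\sum_i|x_i|$ and $\|x\|_\infty=\max_i|x_i|$. The Euclidean norm $\|x\|$ is not normalized.

\begin{lemma}\label{lem:positions}
Let $y=G(w)$ be as above, and let $z\in\mathbb{R}^k$.
\begin{enumerate}
\item[(a)] If all gaps of $z$ are at most $B/k$ in absolute value, then $\|y-z\|_\infty^2\le4B\|y-z\|_1$.
\item[(b)] Let $z_i=\phi(\xi_i)$ for a fixed increasing $C^1$ function with $\phi(0)=0$ and $\phi(1)=1$. If $\|y-z\|_1\to0$ as $k\to\infty$, then $\liminf f(w)/f_k^*\ge\int_0^1(\phi')^3$.
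\item[(c)] If $D\ge\sum_i(b_i^2+\ell_i^2)$, then $A(y)\le A(z)+C(kD)^2\|y-z\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $y_i-z_i=\epsilon>0$; the negative case is symmetric. Monotonicity of $y$ gives $y_j-z_j\ge\epsilon-B(j-i)/k$ for $j\ge i$. Since $y_k-z_k\le1-z_k\le B/k$, we have $k-i+1\ge\epsilon k/B$. Hence $y_j-z_j\ge\epsilon/2$ for at least $\epsilon k/(2B)$ indices.

(b) By (a), $\bar y\to\phi$ uniformly. So $\max_i\ell_i\to0$, and (\ref{eq:zador}) and (\ref{eq:cost}) give $f(w)/f_k^*=(1+o(1))A(y)$. Apply Jensen's inequality to $\int(\bar y')^3$ on each interval of a fixed partition of $[0,1]$. Let $k\to\infty$, and then refine the partition.

(c) We have $D\ge\sum\ell_i^2\ge1/k\ge\min_ig_i$ and $|\sqrt{g_i}-\sqrt{g_{i-1}}|\le|b_i|\sqrt{2\ell_i}$. By Cauchy-Schwarz, $\max_i\sqrt{g_i}\le\sqrt D+\sqrt{2D}$, so $\max_i\ell_i\le CD$. Now (\ref{eq:first}) gives
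\[
\sum_i|a_i^2-a_{i-1}^2|\le C\sum_i\ell_i^2(|b_i|+\ell_i)\le C\Big(D\sum_i\ell_i^4\Big)^{1/2}\le CD^2.
\]
Substitute this into (\ref{eq:convex}).
\end{proof}

\section{Analysis of online Lloyd's in every dimension}\label{sec:alld}

\subsection{The cost is controlled by its past average}

Put $\epsilon_n=(k/n)^{1/(d+3)}$. Since $\log n\le C(\log k)/\epsilon_n$, for all $n\ge k$ we have
\begin{equation}\label{eq:eps}
\frac kn\le\epsilon_n\le1,\qquad\sum_{m\ge n}\frac{\epsilon_m}{m}\le C\epsilon_n,\qquad n\,\delta^d\epsilon_n^{d+2}\ge c\log n.
\end{equation}
Convexity of $\Omega$ implies that
\begin{equation}\label{eq:balls}
p(B(x,s))\ge cs^d\qquad\text{for }x\in\Omega\text{ and }s\le\operatorname{diam}\Omega.
\end{equation}
Let $\sigma_R$ be the first time $n\ge k$ at which $\rad(W^{(n)})>R$. Summing the learning rates of a center gives
\begin{equation}\label{eq:travel}
\|W_i^{(n)}-X_i\|\le R\log n\qquad\text{for }n\le\sigma_R.
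\end{equation}

\begin{lemma}[Weighted cost]\label{lem:weighted}
Fix $R\ge\delta$, $z\in\Omega$, and $\omega(x)=e^{-\lambda\|x-z\|}$. Suppose that either $\lambda=0$ and $n_*=\infty$, or $k\le n_*<\infty$ and $\lambda=1/(R\log^2n_*)$. Define
\[
F_n:=\int\omega(x)\dist(x,W^{(n)})^2p(x)\,dx,\qquad Y_n:=\frac1n\sum_{k\le m<n}F_m,\qquad\beta:=\delta^2\int\omega p+R^2\delta^d.
\]
With probability at least $1-Ck^{-4}$, we have $F_n\le C\beta$ for all $k\le n\le\min\{\sigma_R,n_*\}$. If $\lambda=0$, then on the same event, $F_n\le Y_m+C\epsilon_m\beta$ whenever $k\le m\le n\le\sigma_R$.
\end{lemma}

\begin{proof}
We pass from the current cost to the empirical cost, then to the online loss, and then to the past costs.

\emph{Step 1: the empirical cost.} Let $s_n=K\delta\epsilon_n$ for a large constant $K$. Partition $\Omega$ into the Voronoi cells of a maximal $(s_n/2)$-separated subset. Each piece $B$ has diameter at most $s_n$ and mass at least $cs_n^d$. By (\ref{eq:eps}), there are at most $Cn$ pieces. The expected number of $X_1,\ldots,X_n$ in $B$ is
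\[
k\,q(B)+(n-k)\,p(B)\ge\frac{n\,p(B)}{1+C\epsilon_n}.
\]
By Chernoff's bound and (\ref{eq:eps}), the count falls below $1-\epsilon_n/2$ times its mean with probability at most $\exp(-cK^d\log n)\le n^{-6}$. Discard these events for all pieces and all $n\ge k$.

For $x,x'$ in the same piece, $\dist(x,w)^2\le(1+\epsilon_n)\dist(x',w)^2+2s_n^2/\epsilon_n$ for every $w$. Also $\omega(x)\le(1+C\epsilon_n)\,\omega(x')$, because $\lambda\delta\le1$. Average over the sample points $x'$ in the piece and integrate over $x$:
\begin{equation}\label{eq:step1}
F_n\le\frac{1+C\epsilon_n}{n}\sum_{m\le n}\omega(X_m)\dist(X_m,W^{(n)})^2+C\epsilon_n\delta^2\int\omega p.
\end{equation}

\emph{Step 2: the online loss.} Let $L_m=\omega(X_{m+1})\min\{\dist(X_{m+1},W^{(m)}),R\}^2$. The \emph{cluster} of a center consists of its seed and the points it has absorbed. When $X$ joins a cluster with mean $W_i$, the sum of squared distances to the cluster mean increases by exactly $(1-H_i)\|X-W_i\|^2$ \citep{welford}.

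Let $n\le\min\{\sigma_R,n_*\}$. By (\ref{eq:travel}), each cluster has diameter at most $4R\log n$. So $\omega$ varies on it by a factor of at most $1+C\eta$, where $\eta=1/\log n_*$, read as zero if $n_*=\infty$. Bound $\omega$ by its maximum on each cluster and apply the preceding identity:
\begin{equation}\label{eq:step2}
\sum_{m\le n}\omega(X_m)\dist(X_m,W^{(n)})^2\le(1+C\eta)\sum_{k\le m<n}L_m.
\end{equation}

\emph{Step 3: the past costs.} We have $0\le L_m\le R^2$ and $\E[L_m\mid\F_m]\le F_m$. Hence, for $0<\epsilon\le1$,
\[
\E\big[e^{\epsilon L_m/R^2}\,\big|\,\F_m\big]\le e^{\epsilon(1+\epsilon)F_m/R^2}.
\]
Apply Markov's inequality to the resulting exponential supermartingale with $\epsilon=\epsilon_n$. Except with probability $n^{-5}$,
\begin{equation}\label{eq:step3}
\frac1n\sum_{k\le m<n}L_m\le(1+\epsilon_n)Y_n+\frac{5R^2\log n}{n\epsilon_n}\le(1+\epsilon_n)Y_n+C\epsilon_nR^2\delta^d.
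\end{equation}

Over all $n\ge k$, the discarded events have total probability at most $Ck^{-4}$. Outside them, (\ref{eq:step1})--(\ref{eq:step3}) give
\[
F_n-Y_n\le C(\epsilon_n+\eta)Y_n+C\epsilon_n\beta\qquad\text{for }n\le\min\{\sigma_R,n_*\}.
\]
We also have $Y_k=0$, $Y_{n+1}-Y_n=(F_n-Y_n)/(n+1)$, and $\sum_{k\le n\le n_*}(\epsilon_n+\eta)/n\le C$. Gronwall's inequality yields $Y_n\le C\beta$, and hence $F_n\le C\beta$. If $\lambda=0$, then $\eta=0$ and $F_n-Y_n\le C\epsilon_n\beta$. Summing the increments of $Y$ from $m$ to $n$ proves the last claim.
\end{proof}

\begin{proposition}[Global bounds]\label{prop:global}
There is an event $\mathcal{G}$ of probability at least $1-1/k$ on which, for all $n\ge m\ge k$,
\begin{gather}
\rad(W^{(n)})\le C\delta^{2/(d+2)},\qquad f(W^{(n)})\le C_0\delta^2,\label{eq:apriori}\\
f(W^{(n)})\le\frac1m\sum_{k\le j<m}f(W^{(j)})+C\epsilon_m\delta^2.\label{eq:monotone}
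\end{gather}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:weighted} with $\lambda=0$ and $R=K\delta^{2/(d+2)}$, where $K\ge1$. If $\sigma_R<\infty$, then at that time some $x_0\in\Omega$ is farther than $R$ from every center. Integrating over $B(x_0,R/2)$ and using (\ref{eq:balls}),
\[
cR^{d+2}\le F_{\sigma_R}\le C(\delta^2+R^2\delta^d)\le C(K^{-d-2}+K^{-d})R^{d+2}.
\]
This is impossible for a large constant $K$, so $\sigma_R=\infty$. Since $d+4/(d+2)\ge2$, we have $\beta\le C\delta^2$. The lemma now gives the other claims.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The second bound follows from (\ref{eq:travel}) and (\ref{eq:apriori}). For the first, take $n_*=n$, $t=\log n$, and $R=K\delta t^d$. Apply Lemma~\ref{lem:weighted} at each point $z$ of an $R$-net of $\Omega$ of size at most $Ck$. All the conclusions hold together with probability at least $1-1/k$.

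Suppose that $\sigma_R\le n$. Choose $x_0$ as in the preceding proof and a net point $z$ within $R$ of it. Then $\omega\ge e^{-2}$ on $B(x_0,R/2)$, while $\int\omega p\le C(Rt^2)^d$. Therefore
\[
cR^{d+2}\le F_{\sigma_R}\le C(\delta^2R^dt^{2d}+R^2\delta^d)\le C(K^{-2}+K^{-d})R^{d+2}.
\]
This is impossible for large $K$. Hence $\sigma_R>n$, and (\ref{eq:travel}) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The largest displacement tends to zero in probability, so the first claim follows from the law of large numbers for the seeds. For the second, we use the usual localization of Zador's theorem \citep[cf.][Section~7]{gl}. Fix finitely many disjoint cubes $B\subset\Omega$. Since $\rad(W^{(n)})\to0$, at most $k(q(B)+o(1))$ Voronoi cells meet $B$, with errors that vanish in probability. Applying (\ref{eq:zador}) to the uniform density on each cube gives
\[
k^{2/d}f(W^{(n)})\ge\kappa_d\sum_B|B|\,\big(\min_Bp\big)\Big(\frac{q(B)}{|B|}\Big)^{-2/d}-o(1).
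\]
The sum can be made arbitrarily close to $\int p\,q^{-2/d}$. Divide by (\ref{eq:zador}).
\end{proof}

\section{Analysis of online Lloyd's on the line}\label{sec:line}

We apply the notation of Section~\ref{sec:cost} to $W^{(n)}$. Fix $T<\infty$, and allow constants in this section to depend on $T$. Let $\sigma$ be the first time at which $f(W^{(n)})>C_0\delta^2$, where now $\delta=(\log k)/k$. On $\mathcal{G}$ we have $\sigma=\infty$. For $n<\sigma$, (\ref{eq:cost}) and Cauchy-Schwarz give
\begin{equation}\label{eq:small}
\sum_i\ell_i^2\le C\delta,\qquad\max_i\ell_i\le\gamma:=C\delta^{2/3}.
\end{equation}
Write $\Delta$ for the increment from time $n$ to $n+1$, and $\E_j$ for expectation given $\F_n$ and $I=j$.

\subsection{Entropy of the gaps}

Define
\[
S:=-\psum_i\log(kg_i),
\]
which is nonnegative by Jensen's inequality. When center $j$ moves by $x$, the gap $g_{j-1}$ increases by $x$ and the gap $g_j$ decreases by $x$. These changes are doubled for $g_0$ and $g_k$. Since $-H_jg_{j-1}/2\le x\le H_jg_j/2$, every gap retains at least a fraction $1-H_j\ge1/2$ of its length.

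Call center $j$ \emph{balanced} if $1/\Lambda\le g_j/g_{j-1}\le\Lambda$, where $\Lambda:=512\max p/\min p$. Put
\[
U:=|\Delta\log g_{j-1}|+|\Delta\log g_j|,\qquad
J_j:=\begin{cases}H_jb_j^2&\text{if $j$ is balanced,}\\ H_j+\E_jU&\text{otherwise.}\end{cases}
\]
In both cases, $J_j\ge H_jb_j^2$. The next lemma shows that the decrease in entropy controls the relative changes $\nu_i:=\Delta\log P_i$ of the cell masses.

\begin{lemma}[Entropy production]\label{lem:entropy}
For every $j$,
\begin{equation}\label{eq:entropy}
\E_j\Delta S\le-\tfrac14J_j+C(H_j\ell_j^2+H_j^2).
\end{equation}
Given $I=j$, we have $\nu_i=0$ unless $|i-j|\le1$. If $j$ is unbalanced, then $\E_j|\nu_i|\le CJ_j$. If $j$ is balanced, then
\[
|\nu_i|\le CH_j\qquad\text{and}\qquad|\E_j\nu_i|\le CH_j(|b_j|+\ell_j+H_j).
\]
\end{lemma}

\begin{proof}
Write $H=H_j$ and $x=\Delta W_j$. Only cells with $|i-j|\le1$ change. Factor $P_i=\ell_i\bar p_i$, where $\bar p_i$ is the average of $p$ over $V_i$. This average is Lipschitz in the endpoints of $V_i$, so
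\begin{equation}\label{eq:mass}
\nu_i=\Delta\log\ell_i+O(|x|).
\end{equation}

\emph{Balanced case.} The quantities $g_{j-1}$, $g_j$, and $\ell_i$ for $|i-j|\le1$ are all at least $c\ell_j$. Each changes by a fixed multiple of $x$, and $|x|\le H\ell_j$. So their relative changes are $O(H)$ and at least $-1/2$. We may therefore linearize their logarithms with error $O(H^2)$. By (\ref{eq:first}), $\E_jx=H\ell_j(b_j/2+O(\ell_j))$. With (\ref{eq:mass}), this proves both bounds on $\nu_i$.

In $S$, the weight $1/2$ on an end gap cancels the doubling of its change. Thus, for every balanced $j$,
\[
\E_j\Delta S=\Big(\frac1{g_j}-\frac1{g_{j-1}}\Big)\E_jx+O(H^2)=-H\,\frac{b_j^2+O(\ell_j|b_j|)}{1-b_j^2}+O(H^2).
\]
Since $c\le1-b_j^2\le1$, Young's inequality gives (\ref{eq:entropy}).

\emph{Unbalanced case.} By symmetry, suppose that $g_{j-1}>\Lambda g_j$. Let $Q$ be the positive part of $\Delta\log g_j$. We have $\Delta\log g_j\ge-2H$ and $|\Delta\log g_{j-1}|\le2H$, so
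\[
U\le Q+4H,\qquad\Delta S\le-\tfrac12Q+4H.
\]
Given $I=j$, the sample lies to the left of $W_j-g_{j-1}/4$ with probability at least $\min p/(4\max p)=128/\Lambda$. On that event, $Q\ge\log(1+\Lambda H/4)$. Using $\log(1+s)\ge s-s^2/2$, we obtain $\E_jQ\ge32H-CH^2$. Hence
\[
\E_j\Delta S\le-\tfrac14\E_jQ-4H+CH^2\le-\tfrac14J_j+CH^2.
\]
Finally, $|\Delta\log\ell_i|\le U$ because $\ell_i$ is an average of two gaps, and $|x|\le2U$ because all gaps are at most $2$. So (\ref{eq:mass}) gives $|\nu_i|\le CU$.
\end{proof}

\subsection{The counts track the cell masses}

Recall that $r_i=nP_iH_i$ compares the actual learning rate with the ideal rate $1/(nP_i)$. Define
\[
\theta_i:=\frac{r_i-1}{r_i+1},\qquad\chi_i:=\frac{(r_i-1)^2}{r_i+1},\qquad D_n:=\sum_i\Big(\chi_i+(1+r_i)(b_i^2+\ell_i^2)\Big).
\]
We have $\theta_i^2\le\min\{1,\chi_i\}$. Also, $\chi_i\ge r_i/6$ when $r_i\ge2$, and $\chi_i\ge1/6$ when $r_i\le1/2$. It follows that for all $i,j$,
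\begin{equation}\label{eq:chi}
r_i\le2+6\chi_i,\qquad\theta_i^2r_j\le2\chi_i+6\chi_j,\qquad b_i^2\le2r_ib_i^2+6\chi_i.
\end{equation}

\begin{proposition}\label{prop:clocks}
We have
\[
\E\sum_{k\le n<\min\{\sigma,\,e^{Tk^2}\}}\frac{D_n}{n}\le Ck\log k.
\]
\end{proposition}

The sum covers $k$ centers and a logarithmic time of order $k^2$. So the average value of $\chi_i$ is only $O(k^{-2}\log k)$.

\begin{proof}
Let $\psi(s)=2\log\cosh(s/2)$ and $\Psi=\sum_i\psi(\log r_i)$. Then $0\le\psi(s)\le|s|$, $|\psi'|\le1$, $0\le\psi''\le1/2$, and $\psi'(\log r_i)=\theta_i$. We show that $\Psi+KS$ is a Lyapunov function for a large constant $K$. Abbreviate the noise terms by $\mathcal{N}_n=\sum_i(P_iH_i^2+n^{-2})$. By (\ref{eq:noise}), $\E\sum_n\mathcal{N}_n\le Ck$.

Decompose $\Delta\log r_i=\alpha_i+\nu_i$, where
\[
\alpha_i=\log(1+1/n)-\mathbf{1}\{I=i\}\log(1+H_i).
\]
We add these two increments in turn. Given $\F_n$, the first has mean $(1-r_i)/n+O(P_iH_i^2+n^{-2})$ and second moment $O(P_iH_i^2+n^{-2})$. Since $\theta_i(1-r_i)=-\chi_i$, adding the $\alpha_i$ changes $\Psi$ in conditional expectation by at most $-\frac1n\sum_i\chi_i+C\mathcal{N}_n$.

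Adding $\nu_i$ then changes the $i$th term of $\Psi$ by at most
\[
\min\big\{|\nu_i|,\ \theta_i\nu_i+\alpha_i^2+\nu_i^2\big\}.
\]
Use the first bound when the chosen center is unbalanced and the second when it is balanced. Lemma~\ref{lem:entropy} and $P_jH_j=r_j/n$ give
\[
\E[\Delta\Psi\mid\F_n]\le-\frac1n\sum_i\chi_i+\frac Cn\sum_{|i-j|\le1}r_j|\theta_i|(|b_j|+\ell_j)+C\sum_jP_jJ_j+C\mathcal{N}_n.
\]
By Young's inequality and (\ref{eq:chi}),
\[
Cr_j|\theta_i|(|b_j|+\ell_j)\le\tfrac1{48}(2\chi_i+6\chi_j)+C'r_j(b_j^2+\ell_j^2).
\]
Summed over $|i-j|\le1$, the first terms contribute at most $\frac12\sum_i\chi_i$. Also, $r_jb_j^2/n\le P_jJ_j$. Thus
\[
\E[\Delta\Psi\mid\F_n]\le-\frac1{2n}\sum_i\chi_i+C_1\sum_jP_jJ_j+\frac Cn\sum_jr_j\ell_j^2+C\mathcal{N}_n.
\]
Put $\mathcal{L}=\Psi+(4C_1+4)S$. Averaging (\ref{eq:entropy}) over $j$ yields
\[
\E[\Delta\mathcal{L}\mid\F_n]\le-\frac1{2n}\sum_i(\chi_i+r_ib_i^2)+\frac Cn\sum_ir_i\ell_i^2+C\mathcal{N}_n.
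\]
For $n<\sigma$, we have $r_i\ell_i^2\le2\ell_i^2+6\gamma^2\chi_i$, and the last term is absorbed for large $k$. Moreover, (\ref{eq:chi}) implies $D_n\le13\sum_i(\chi_i+r_ib_i^2)+3\sum_i\ell_i^2$. By (\ref{eq:small}),
\begin{equation}\label{eq:lyapunov}
\E[\Delta\mathcal{L}\mid\F_n]\le-\frac{cD_n}{n}+\frac{C\delta}{n}+C\mathcal{N}_n\qquad\text{on }\{n<\sigma\}.
\end{equation}

At time $k$, a union bound over the seeds gives $\Pr(\min_ig_i\le s)\le Ck^2s$. Hence $\E\log(1/\min_ig_i)\le C\log k$. At that time we also have $c\min_jg_j\le r_i\le k$, so $\E\mathcal{L}\le Ck\log k$. Sum (\ref{eq:lyapunov}) up to the stopping time and use $\mathcal{L}\ge0$. The desired expectation is at most $C(k\log k+\delta Tk^2+k)\le Ck\log k$.
\end{proof}

\subsection{Convergence of iterates}

Let $y^{(n)}=G(W^{(n)})$. Define a discrete heat flow by $v^{(k)}=y^{(k)}$ and
\[
v_i^{(n+1)}=v_i^{(n)}+\frac1{4n}\big(v_{i+1}^{(n)}-2v_i^{(n)}+v_{i-1}^{(n)}\big),\qquad v_0:=-v_1,\quad v_{k+1}:=2-v_k.
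\]
The vector $\xi=(\xi_i)$ is a fixed point. The linear part of the update is $B_n=\mathrm{Id}+L/(4n)$, where $L$ is tridiagonal with diagonal $(-3,-2,\ldots,-2,-3)$ and off-diagonal entries $1$. The matrix $B_n$ is symmetric, has nonnegative entries, and has row sums at most one. So it does not increase $\|\cdot\|_1$ or $\|\cdot\|$.

\begin{lemma}[Comparison]\label{lem:compare}
For $k\le n\le e^{Tk^2}$, we have $\E\|y^{(n)}-v^{(n)}\|_1\le Ck^{-1/4}$.
\end{lemma}

\begin{proof}
Taylor's theorem gives
\[
\E[\Delta y_i\mid\F_n]=\frac{r_i}{n}\,G'(W_i)(M_i-W_i)+O(P_iH_i^2\ell_i^2)=:\frac{a_i-a_{i-1}}{4n}+e_i^{(n)}.
\]
By (\ref{eq:first}) and (\ref{eq:laplace}), the error satisfies
\[
|e_i^{(n)}|\le\frac{C\ell_i}{n}\Big(|r_i-1|(|b_i|+\ell_i)+r_i(b_i^2+\ell_i^2)+r_i\ell_i\mathbf{1}\{i\in\{1,k\}\}\Big)+CP_iH_i^2\ell_i^2.
\]
Use $|r_i-1|(|b_i|+\ell_i)\le\chi_i+(1+r_i)(b_i^2+\ell_i^2)$, and use $r_i\le2+6\chi_i$ for the two end terms. For $n<\sigma$, we get
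\[
\sum_i|e_i^{(n)}|\le C\Big(\frac{\gamma D_n}{n}+\frac{\gamma^2}{n}+\gamma^2\sum_iP_iH_i^2\Big).
\]
Let $\zeta^{(n)}=\Delta y-\E[\Delta y\mid\F_n]$. On $\{\sigma=\infty\}$,
\[
y^{(n)}-v^{(n)}=\sum_{k\le m<n}\mathbf{1}\{m<\sigma\}\,B_{n-1}\cdots B_{m+1}\big(e^{(m)}+\zeta^{(m)}\big).
\]
We bound the right-hand side without conditioning on that event. By Proposition~\ref{prop:clocks} and (\ref{eq:noise}), the terms $e^{(m)}$ contribute at most $C(\gamma\log k+k\gamma^2)$ to the expected $\|\cdot\|_1$ norm. The matrices are deterministic, so the terms containing $\zeta^{(m)}$ are orthogonal martingale differences. By (\ref{eq:noise}), their sum has expected squared Euclidean norm at most $Ck\gamma^2$. Its expected $\|\cdot\|_1$ norm is therefore at most $C\gamma$.

Finally, $\|y^{(n)}-v^{(n)}\|_1\le2$ always, and $\Pr(\sigma<\infty)\le1/k$. The largest of these contributions is $k\gamma^2=O(k^{-1/3}\log^{4/3}k)$.
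\end{proof}

\begin{lemma}[Discrete heat flow]\label{lem:fourier}
Suppose that $(\log n)/k^2\to\tau<\infty$. Then $\|v^{(n)}-u(\tau,\xi)\|_1\to0$ in probability. If $\tau>0$, then for large $k$ the gaps of $v^{(n)}$ are at most $C_\tau/k$ in absolute value, and $\E A(v^{(n)})\to\rho(\tau)$.
\end{lemma}

\begin{proof}
The vectors $(\sin(\pi j\xi_i))_i$, for $1\le j\le k$, form an orthogonal eigenbasis of $L$. Their eigenvalues are $-4\sin^2(\pi j/2k)$, and their squared norms are $k/2$ for $j<k$ and $k$ for $j=k$. Hence
\begin{equation}\label{eq:fourier}
v_i^{(n)}=\xi_i+\sum_{j=1}^k\hat c_j\,\mu_j\sin(\pi j\xi_i),\qquad\mu_j=\prod_{k\le m<n}\Big(1-\frac{\sin^2(\pi j/2k)}{m}\Big),
\end{equation}
where the coefficients $\hat c_j$ of $y^{(k)}-\xi$ satisfy $|\hat c_j|\le2$.

By the Glivenko-Cantelli theorem, $\|y^{(k)}-u_0(\xi)\|_\infty\to0$ in probability. So $\hat c_j\to c_j$ for each $j$, and Parseval's identity upgrades this to convergence in $\ell^2$. We also have $0\le\mu_j\le1$ and $\mu_j\to e^{-\pi^2j^2\tau/4}$ for each $j$. This proves the first claim.

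If $\tau>0$, then $\sin(\pi j/2k)\ge j/k$ gives $\mu_j\le(k/n)^{j^2/k^2}\le e^{-j^2\tau/2}$ for large $k$. So the right-hand side of (\ref{eq:fourier}), viewed as a function of a continuous variable $\xi$, is bounded in $C^1$ by a deterministic constant. By the same domination, it converges to $u(\tau,\cdot)$ in $C^1$ in probability. It fixes $0$ and $1$, so the other two claims follow.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:heat} and Corollary~\ref{cor:samples}}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
First let $\tau<\infty$, and take $T=\tau+1$. Lemmas~\ref{lem:compare} and~\ref{lem:fourier} give $\|y^{(n)}-u(\tau,\xi)\|_1\to0$ in probability. Parts (a) and (b) of Lemma~\ref{lem:positions} then give the uniform convergence of the centers, and
\begin{equation}\label{eq:liminf}
\Pr\big(f(W^{(n)})/f_k^*\ge\rho(\tau)-\epsilon\big)\to1\qquad\text{for every }\epsilon>0.
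\end{equation}
This finishes the case $\tau=0$.

For $0<\tau<\infty$, we need a matching upper bound. We find a slightly earlier period in which the gaps are regular, and then use (\ref{eq:monotone}). Put $d_j=\E[D_j\mathbf{1}\{j<\sigma\}]$. By Proposition~\ref{prop:clocks},
\[
\sum_{k<m\le n}\frac1m\Big(\frac1m\sum_{k\le j<m}d_j\Big)\le\sum_{k\le j<n}\frac{d_j}{j}\le Ck\log k.
\]
So there is a deterministic $m\in[ne^{-k^2/\log k},n]$ with $\frac1m\sum_{k\le j<m}d_j\le C(\log^2k)/k$. Note that $(\log j)/k^2\to\tau$ uniformly over $m/k\le j<m$. Lemma~\ref{lem:fourier} holds along every such sequence, and hence uniformly over these $j$.

Call a time $j\in[m/k,m)$ \emph{bad} if $j<\sigma$ and
\[
kD_j>k^{1/40}\qquad\text{or}\qquad\|y^{(j)}-v^{(j)}\|_\infty>k^{-1/10}.
\]
Lemmas~\ref{lem:positions}(a) and~\ref{lem:compare} give $\E\|y^{(j)}-v^{(j)}\|_\infty^2\le C_\tau k^{-1/4}$. By Markov's inequality, the expected number of bad times is at most $C_\tau mk^{-1/40}\log^2k$. Before time $\sigma$ we have $f/f_k^*\le C\log^2k$. So the bad times and the times $j<m/k$ contribute $o(1)$ to the average below.

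At every other time $j<\min\{m,\sigma\}$, equations (\ref{eq:zador}), (\ref{eq:cost}), (\ref{eq:small}) and Lemma~\ref{lem:positions}(c) give
\[
f(W^{(j)})/f_k^*\le(1+o(1))\big(A(v^{(j)})+Ck^{-1/20}\big).
\]
By Lemma~\ref{lem:fourier}, we conclude that
\[
\frac1m\sum_{k\le j<m}\E\Big[\mathbf{1}\{j<\sigma\}\,\frac{f(W^{(j)})}{f_k^*}\Big]\le\rho(\tau)+o(1).
\]
Since $\epsilon_m$ is exponentially small in $k^2$, (\ref{eq:monotone}) now implies
\[
\E\Big[\mathbf{1}_{\mathcal{G}}\,\sup_{n'\ge n}\frac{f(W^{(n')})}{f_k^*}\Big]\le\rho(\tau)+o(1).
\]
The variable inside this expectation is nonnegative. By (\ref{eq:liminf}), it exceeds $\rho(\tau)-\epsilon$ with probability tending to one, for every $\epsilon>0$. It must therefore converge to $\rho(\tau)$ in probability. Together with (\ref{eq:liminf}), this proves both claims about the cost.

For $\tau=\infty$, apply the claim about the supremum at time $\lceil e^{\tau'k^2}\rceil$ and let $\tau'\to\infty$. Both ratios tend to one. Then $A(y^{(n)})\to1$ by (\ref{eq:cost}), and (\ref{eq:excess}) gives
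\[
\|y^{(n)}-\xi\|_\infty^2\le\int_0^1(\bar y'-1)^2\le\tfrac12\big(A(y^{(n)})-1\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
The function $\partial_\xi u$ solves the heat equation with Neumann boundary conditions. Its initial value is continuous, positive, and nonconstant since $\rho_0>1$. So $\rho$ is continuous on $[0,\infty]$, and
\[
\rho'(\tau)=-\frac32\int_0^1\partial_\xi u\,(\partial_\xi^2u)^2\,d\xi<0\qquad\text{for }0<\tau<\infty.
\]
Thus $\tau_\epsilon$ exists and is unique. By Theorem~\ref{thm:heat}, $\lceil e^{\tau k^2}\rceil$ samples suffice for any $\tau>\tau_\epsilon$ and large $k$. By the same theorem, no subsequence of $k^{-2}\log n_\epsilon(k)$ can converge to a value below $\tau_\epsilon$. The last claim follows from
\[
\rho(\tau)-1=3\int_0^1(\partial_\xi u-1)^2+\int_0^1(\partial_\xi u-1)^3\sim\tfrac32\pi^2j^2c_j^2\,e^{-\pi^2j^2\tau/2}\qquad(\tau\to\infty).\qedhere
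\]
\end{proof}

\section{Analysis of constant learning rates}

An arbitrary initialization can have very large gaps. We first show that these produce a large gradient.

\begin{lemma}\label{lem:biggap}
For each $\epsilon_0>0$, there is $c(\epsilon_0)>0$ such that, for all sufficiently large $k$, the condition $\max_ig_i\ge\epsilon_0$ implies $\|\nabla f(w)\|\ge c(\epsilon_0)$.
\end{lemma}

\begin{proof}
By (\ref{eq:descent}), and because $\log p$ is Lipschitz,
\[
-\nabla_{w_i}f=\frac{p(w_i)}8\big(g_i^2e^{O(\ell_i)}-g_{i-1}^2e^{O(\ell_i)}\big).
\]
Thus $g_i^2\ge e^{-C\ell_i}g_{i-1}^2-C\|\nabla f\|$, and the same holds with the two gaps exchanged. Iterate from the largest gap and use $\sum\ell_i=1$. Every gap $g$ within $m$ indices of it satisfies $g^2\ge c\epsilon_0^2-Cm\|\nabla f\|$. If $k\ge2m$, one of these gaps is at most $2/m$. Choose $m$ so that $4/m^2\le c\epsilon_0^2/2$.
\end{proof}

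\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We measure the distance to a target $z$, taking $z_i=\xi_i$ for (a) and $z_i=u_0(\xi_i)$ for (b). In both cases the gaps of $z$ are $O(1/k)$. Define
\[
\Phi(w):=\sum_i\phi_i(w_i),\qquad\phi_i(x):=\int_{G^{-1}(z_i)}^x\frac{G(s)-z_i}{G'(s)}\,ds.
\]
Then $\Phi\asymp\|y-z\|^2$ and $|\phi_i''|\le C$. Therefore
\[
\E[\Delta\Phi\mid\F_n]\le h\sum_i\frac{y_i-z_i}{G'(W_i)}\,P_i\,(M_i-W_i)+Ch^2f.
\]
Substitute (\ref{eq:force}). For $i\in\{1,k\}$ we have $|y_i-z_i|\le C(\ell_i+1/k)$. Since $\sum\ell_j^4\ge k^{-3}$, the errors from these two terms are also $O(h\sum\ell_j^4)$. By (\ref{eq:convex}),
\begin{equation}\label{eq:phi}
\E[\Delta\Phi\mid\F_n]\le-\frac{hZ^3}{24k^2}\big(A(y)-A(z)\big)+Ch\sum_i\ell_i^4+Ch^2f.
\end{equation}
Separate the gaps with $ka_i\le2$ from the others, and apply (\ref{eq:excess}) to the latter. This gives
\begin{equation}\label{eq:fourth}
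\sum_i\ell_i^4\le\frac C{k^3}+\frac{C\max_ig_i}{k^2}\big(A(y)-1\big).
\end{equation}

Choose $\epsilon_0$ so small that, when $\max_ig_i<\epsilon_0$, the last term of (\ref{eq:fourth}) contributes at most $hZ^3(A(y)-1)/(48k^2)$ to (\ref{eq:phi}). For larger gaps we use (\ref{eq:descent}), which always gives
\[
\E[\Delta f\mid\F_n]\le-h\|\nabla f\|^2+h^2f.
\]
By Lemma~\ref{lem:biggap}, there is a constant $K$ such that $Kh\|\nabla f\|^2$ dominates the term $Ch\sum\ell_i^4\le Ch$ whenever $\max_ig_i\ge\epsilon_0$. Finally, $f\le CA(y)/k^2$. So if $h_0$ is small enough, then in both cases
\[
\E[\Delta(\Phi+Kf)\mid\F_n]\le\frac h{k^2}\Big(-c\big(A(y)-1\big)+C\big(A(z)-1+k^{-1}+h\big)\Big).
\]
Summing over $n$ updates,
\begin{multline}\label{eq:summed}
\E\Phi(W^{(k+n)})+\frac{ch}{k^2}\sum_{0\le m<n}\E\big[A(y^{(k+m)})-1\big]\\
\le\E\Phi(W^{(k)})+C+\frac{Chn}{k^2}\big(A(z)-1+k^{-1}+h\big).
\end{multline}

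(a) Here $A(z)=1$ and $\Phi\le Ck$. So the time average of $\E[A(y)-1]$ is at most $C(h+1/k+k^3/(hn))$. By (\ref{eq:cost}) and (\ref{eq:fourth}),
\[
f(w)\le\frac{Z^3}{24k^2}\Big(1+C\big(A(y)-1\big)+\frac Ck\Big).
\]
At a minimizer, $\max_ig_i=O(k^{-2/3})$, and the same two equations give $f_k^*\ge Z^3(1-C/k)/(24k^2)$. This proves (a).

(b) Here $A(z)\le C$, and $\E\Phi(W^{(k)})=o(k)$ by the Glivenko-Cantelli theorem. If $hn=o(k^3)$, then (\ref{eq:summed}) gives $\E\Phi(W^{(k+n)})=o(k)$. Hence $\|y^{(k+n)}-z\|_1\to0$ in probability. Lemma~\ref{lem:positions}(b), applied with $\phi=u_0$, completes the proof.
\end{proof}

\end{document}
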